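# How Much Can RLHF Inherit from Its Best Source Reward Model? A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Imperfect source reward models can speed up online Reinforcement Learning from Human Feedback (RLHF). With $W$ sources whose best value gap is $\Delta_{\min}$, the transfer rounds of Huang et al. (2025) incur regret of order $\Delta_{\min}T+\sqrt{WT\log|\Pi|}$, where $\Pi$ is the policy class. We determine how far this can be improved. Among guarantees of the form $c\,\Delta_{\min}T+\text{overhead}$, the optimal overhead jumps at an explicit constant $c^*(R)\sim e^R/R$, where $R$ is the reward range. For long horizons and a small KL coefficient $\beta$, the overhead is $\tilde\Theta(W\log|\Pi|+W/\beta)$ when $1\le c<c^*(R)$, and $\tilde\Theta(W/\beta)$ when $c\ge c^*(R)$. The threshold is attained, without any policy class, by a *handicapped win rate*. If every comparison is made against the reference policy, no factor independent of $\beta$ removes $\log|\Pi|$.

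## 1. Introduction

Preference labels are expensive, while approximately correct reward models are often free. Huang, Li, Dann and He (2025) formalized how to use such models in KL-regularized online RLHF. Their algorithm, TPO, collects data from the source policy with the highest estimated value. Up to logarithms and factors depending on $R$, its transfer rounds cost $O(\Delta_{\min}T+\sqrt{WT\log|\Pi|})$ (their Thm. 4.4 and Appx. F).

They treat $\log|\Pi|$ as a logarithmic factor. For a language model, however, it grows with the number of parameters, and the bound is vacuous until $T\gtrsim W\log|\Pi|$. Their experiments have $8\cdot10^7$ parameters and $3\cdot10^4$ training prompts. Their practical algorithm selects sources by win rate instead. This needs no policy class, but it has no regret guarantee.

We ask how closely a learner can track its best source without paying for the policy class. Let $\sigma$ be the sigmoid, and define

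$$
c^*(R):=\max_{-R\le z<R}\frac{\sigma(R)-\sigma(z)}{(R-z)\,\sigma'(R)},\qquad \bar c(R):=\frac R2\coth\frac R2 .
$$

For example, $c^*(5)\approx18.8$ and $\bar c(5)\approx2.5$. We make three contributions.

- In Sec. 3, we show that KL regularization acts as a known random handicap in each comparison. Win rates corrected for this handicap compare value gaps to within a factor $c^*(R)$.
- In Sec. 4, we prove that every factor $c<c^*(R)$ forces an overhead of $\Omega(W\log|\Pi|)$ at long horizons, even with two responses per prompt. Under TPO's reference comparisons, every fixed factor forces $\Omega(\log|\Pi|)$ once $\beta$ is small.
- In Sec. 5, we give matching algorithms. One achieves factor $c^*(R)$ with overhead $O(W\log T/\beta)$ and no policy class. The other achieves factor 1 and replaces $\sqrt{WT\log|\Pi|}$ by a term polylogarithmic in $T$.

### 1.1 Related Work

**Regret in KL-Regularized Learning.** Zhao et al. (2025) obtain logarithmic regret for realizable classes of bounded eluder dimension. Hong et al. (2026) allow pointwise misspecification. Wang et al. (2026) replace the eluder dimension by a factor exponential in $1/\beta$. Our sources are judged only by their value gaps, and may be badly wrong on some inputs. For $K$ arms with scalar rewards, Ji et al. (2026) establish the rate $\tilde\Theta(\sqrt{KT}\wedge K/\beta)$. Our term $\sqrt{WT}\wedge W/\beta$ is its analogue, and we claim no novelty for that part of the lower bound.

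**Win Rates versus Values.** Averaged preferences do not determine averaged utilities (Siththaranjan et al., 2024). The closest result to ours is by Gölz et al. (2025). For heterogeneous users, they show that the optimal ratio of *utilities* is $\bar c(R)$, with or without a KL constraint. Aiyer and Shao (2026) determine how many repeated labels restore the correct ranking. We use the same non-identifiability, and Thm. 4.1(b) adapts the instance of Gölz et al. Our setting has one realizable reward, and our ratio concerns *regularized value gaps*. Its optimal value turns out to be exponential in $R$ rather than linear.

**Techniques.** We use several known tools:

- the Gumbel representation of softmax choice (McFadden, 1974), which Corvelo Benz et al. (2025) use to couple language models in evaluation;
- almost $n$-wise independent families (Naor and Naor, 1993), and hiding an alternative in one of many contexts (Foster et al., 2021);
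- self-play (Dudík et al., 2015) and log-barrier mirror descent (Wei and Luo, 2018);
- the gain from mixing in model aggregation (Dai et al., 2012), and one-step debiasing (Bickel et al., 1993).

## 2. Preliminary

### 2.1 Formulation of RLHF

The prompt space $\mathcal S$ and response space $\mathcal A$ are finite. Prompts follow $\rho$, and the reference policy $\pi_{\rm ref}$ has full support. All rewards take values in $[0,R]$. At prompt $s$, the value of $\pi$ under reward $r$ is

$$J_s(\pi;r):=\mathbb E_{a\sim\pi(\cdot|s)}[r(s,a)]-\beta\,\mathrm{KL}(\pi(\cdot|s)\|\pi_{\rm ref}(\cdot|s)).$$

It is maximized by $\pi_r\propto\pi_{\rm ref}\,e^{r/\beta}$. The gap is $\Delta_s(\pi;r):=J_s(\pi_r;r)-J_s(\pi;r)=\beta\,\mathrm{KL}(\pi(\cdot|s)\|\pi_r(\cdot|s))$. For the true reward $r^*$, write $J(\pi):=\mathbb E_{s\sim\rho}J_s(\pi;r^*)$.

We use two elementary facts at a fixed prompt. Define the *scores* $u(a):=r(s,a)+\beta\log\pi_{\rm ref}(a|s)$. Since $J_s(\pi;r)$ is $\langle\pi,u\rangle$ plus $\beta$ times the entropy of $\pi$,

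$$\big|\Delta_s(\pi;r)-(\max_a u(a)-\langle\pi,u\rangle)\big|\le\beta\log|\mathcal A|.\tag{1}$$

Since $\pi_{r'}$ is optimal for $r'$,

$$J_s(\pi;r)-J_s(\pi_{r'};r)\le\langle\pi-\pi_{r'},r-r'\rangle\le R\|\pi-\pi_{r'}\|_1.\tag{2}$$

### 2.2 Transfer Setting

The learner knows $W\ge2$ source rewards $r^1,\dots,r^W$. Let $\pi_w:=\pi_{r^w}$, $\Delta(w):=J(\pi_{r^*})-J(\pi_w)$ and $\Delta_{\min}:=\min_w\Delta(w)$. The gaps are unknown, and $\Delta(w)\le2R$ by Eq. (2).

As in Huang et al., the learner also knows a finite class $\Pi\ni\pi_{r^*}$ with $|\log(\pi/\pi_{\rm ref})|\le R/\beta$ for all $\pi\in\Pi$. Every $\pi_r$ satisfies this bound. Their Appx. B.1 converts $\Pi$ into a class $\mathcal R^\Pi$ of at most $|\Pi|$ rewards in $[0,R]$, which contains $r^*$ up to a prompt-dependent shift.

**Protocol.** In round $t\le T$, the learner chooses a policy $\pi^t$ and receives $s^t\sim\rho$. It generates $a^t\sim\pi^t(\cdot|s^t)$ and a comparator $\tilde a^t$. The law of $\tilde a^t$ is either $\pi_{\rm ref}(\cdot|s^t)$ (a *reference comparison*, as in TPO) or $\pi^t(\cdot|s^t)$ (an *on-policy comparison*). The two responses may be coupled. The learner then observes

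$$y^t\sim\mathrm{Bernoulli}\big(\sigma(r^*(s^t,a^t)-r^*(s^t,\tilde a^t))\big).$$

**Definition 2.1 (Overhead).** For $c\ge1$,

$$\mathrm{Reg}_c:=\mathbb E\sum_{t\le T}\big[J(\pi_{r^*})-J(\pi^t)\big]-c\,\Delta_{\min}T .$$

We write $\mathfrak M_c$ for its minimax value over instances with $W$ sources and $\log|\Pi|\le L$, at given $R$, $\beta$ and $T\ge2$.

**Additional Notation.** Let $\Lambda:=1/\sigma'(R)=2+2\cosh R$ and $\Phi:=\min\{T,\sqrt{WT},W/\beta\}$. Let $h_s^2(w,v):=\sum_a(\sqrt{\pi_w(a|s)}-\sqrt{\pi_v(a|s)})^2$ and $h^2:=\mathbb E_s h_s^2\le 2$. The notation $\tilde\Theta$ hides factors depending on $(R,c)$ and powers of $\log(WT)$. It **never hides $\log|\Pi|$**.

## 3. The Cost of Regularization: A Handicap Perspective

### 3.1 A Structural Property

For $d,\theta\in[-R,R]$, define the secant slope and its minimum:

$$S(d,\theta):=\frac{\sigma(d)-\sigma(\theta)}{d-\theta},\qquad\mu(\theta):=\min_{|d|\le R}S(d,\theta)\ge\frac1\Lambda,$$

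with $S(\theta,\theta):=\sigma'(\theta)$.

**Lemma 3.1.** For all $d,\theta\in[-R,R]$, we have $1\le S(d,\theta)/\mu(\theta)\le c^*(R)$. Moreover, $1<\bar c(R)\le c^*(R)$, and $c^*(R)\sim e^R/R$ as $R\to\infty$.

Now draw $s\sim\rho$ and independent standard exponentials $(E_a)_{a\in\mathcal A}$. Set

$$Z_a:=\beta\log\frac{\pi_{\rm ref}(a|s)}{E_a},\qquad A_w:=\arg\max_a\{r^w(s,a)+Z_a\}.$$

Then $A_w\sim\pi_w(\cdot|s)$, and all sources share the same noise. For two sources $w,v$, the *margin* is $d:=r^*(s,A_w)-r^*(s,A_v)$ and the *handicap* is $\theta:=Z_{A_v}-Z_{A_w}$. The definitions of $A_v$ and $A_w$ give

$$r^v(s,A_w)-r^v(s,A_v)\le\theta\le r^w(s,A_w)-r^w(s,A_v).$$

So the handicap lies between the margins that the two sources predict, and $|\theta|\le R$. The **handicapped win rate** is

$$H(w,v):=\mathbb E\left[\frac{\sigma(d)-\sigma(\theta)}{\mu(\theta)}\right].$$

**Lemma 3.2.** For every $r^*$ and all $w,v$:

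(a) $H(w,v)=-H(v,w)$ and $H(w,v)\ge\Delta(v)-c^*(R)\Delta(w)$.

(b) Let $k_s(a,a'):=\mathbb I[a\ne a']\,\dfrac{\mathbb P(A_w=a,A_v=a'\mid s)}{\pi_w(a|s)\pi_v(a'|s)}$. Then $k_s\le2$ and $\mathbb E_{\pi_w\otimes\pi_v}[k_s^2]\le16h_s^2(w,v)$.

### 3.2 Implications for Source Selection

Huang et al. note that a source can win often while paying too much KL divergence (their Appx. G). The handicap charges for this inside each comparison. By part (a), a perfect source never has a negative handicapped win rate. By part (b), similar sources can be compared with small variance, which will give logarithmic regret.

Without regularization all handicaps would vanish, and the relevant ratio of slopes would be $S(0,0)/\mu(0)=\bar c(R)$. With regularization, a response that is unlikely under $\pi_{\rm ref}$ may be worthwhile only if its margin is almost $R$. The decision then depends on the flat tail of the sigmoid, and the ratio becomes exponential. The next section shows that this loss is unavoidable.

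## 4. Limits of Transfer Learning

**Theorem 4.1 (Lower Bounds).** For every $R>0$ and $c\ge1$, there is $C=C(R,c)$ such that the following holds whenever

$$T\ge C,\qquad L\ge C\log W,\qquad\beta\le\frac1{C\log W}.\tag{3}$$

(a) If $c<c^*(R)$, then $\mathfrak M_c\ge\min\{T,\sqrt{LT},WL\}/C$, even with $|\mathcal A|=2$.

(b) If $c<\bar c(R)$, then $\mathfrak M_c\ge\min\{T,WL\}/C$.

(c) For every $c$, $\mathfrak M_c\ge\Phi/(C\log W)$.

Part (a) is the main lower bound. In its construction, response 1 is worthwhile only if its margin exceeds a handicap $\theta$ just below $R$. In one world, the margin is always slightly below $\theta$. In another, it equals $R$ on most prompts and is much smaller on a few. The two worlds have the same win rate.

The exceptional prompts are chosen by a function from a family of size $e^{O(L)}$. Fewer than order $L$ labels reveal almost nothing about whether they exist. Hiding the second world in one of $W-1$ groups of prompts multiplies the cost by $W$.

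**Theorem 4.2 (Reference Comparisons).** For every $R>0$ and $c\ge1$, there is $C=C(R,c)$ such that the following holds. Let $W=2$, $T,L\ge C$ and $\beta\le1/(C\log L)$. Then every learner that makes only reference comparisons has $\mathrm{Reg}_c\ge\min\{T,L\}/C$ on some instance with $\log|\Pi|\le L$.

Thus a better value estimator cannot remove $\log|\Pi|$ from TPO's guarantee. The comparisons themselves must change.

## 5. Optimal Transfer Algorithms

### 5.1 Self-Play over the Sources

Both upper bounds use one template. Let $D(p,p'):=\sum_w\big(\frac{p(w)}{p'(w)}-1-\log\frac{p(w)}{p'(w)}\big)$, and set

$$B:=4(1+R^2)\Lambda,\qquad\eta:=\min\Big\{\frac1{4B},\ \max\Big\{\frac\beta{4B^2},\frac1B\sqrt{\frac{W\log T}T}\Big\}\Big\}.$$

**Algorithm 1.** Let $p_1$ be uniform on $[W]$. For $t=1,\dots,T$:

1. Deploy $\pi^t=\sum_wp_t(w)\pi_w$. Draw $w_t,v_t\sim p_t$ independently, and receive $s=s^t$.
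2. Run a duel between $P=\pi_{w_t}(\cdot|s)$ and $Q=\pi_{v_t}(\cdot|s)$. It uses one label $y$ and returns a number $X_t$.
3. Set $g_t(w)=X_t\,\mathbb I[w=w_t]/p_t(w)+b_t(w)$, where $b_t$ is the duel's bonus.
4. Set $p_{t+1}=\arg\max_p\{\eta\langle p,g_t\rangle-D(p,p_t)\}$ over the simplex.

**Handicapped Duel.** Compare independent responses $a\sim P$ and $\tilde a\sim Q$. If $k_s(a,\tilde a)=0$, return 0. Otherwise draw $\theta$ from the law of the handicap given $s$ and $(A_{w_t},A_{v_t})=(a,\tilde a)$, and return

$$X_t=k_s(a,\tilde a)\,\frac{y-\sigma(\theta)}{\mu(\theta)}.$$

The bonus is $b_t=0$. After averaging over $(w_t,v_t)$, both responses have law $\pi^t$, so the comparison is on-policy.

**Debiased Duel.** Let $\hat r_t\in\mathcal R^\Pi$ maximize the likelihood of the past labels. Compare $a\sim(P+Q)/2$ with an independent $\tilde a\sim\pi_{\rm ref}(\cdot|s)$. With $\hat d=\hat r_t(s,a)-\hat r_t(s,\tilde a)$, return

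$$X_t=J_s(P;\hat r_t)-J_s(Q;\hat r_t)+\frac{2(P(a)-Q(a))}{P(a)+Q(a)}\cdot\frac{y-\sigma(\hat d)}{\sigma'(\hat d)}.$$

The bonus is $b_t(w)=BK/(K+n_t(w))$, where $n_t(w):=\sum_{\tau<t}p_\tau(w)$ and $K:=2\Lambda^2\log(|\Pi|T)$.

### 5.2 Main Results and Interpretation

**Theorem 5.1 (Upper Bounds).** Let $\Psi:=BW\log T+\min\{B^2W\log T/\beta,\ B\sqrt{WT\log T}\}$. For every $\beta>0$, the following hold with absolute constants.

(a) With the handicapped duel, $\mathrm{Reg}_{c^*(R)}=O(\Psi)$ for every $r^*$. No policy class is used.

(b) With the debiased duel, $\mathrm{Reg}_1=O\big(\Psi+B\Lambda^2W\log(|\Pi|T)\log T\big)$. Only reference comparisons are used.

Playing any fixed source gives $\mathfrak M_c\le2RT$, and $\mathrm{Reg}_c$ is nonincreasing in $c$. Thms. 4.1 and 5.1 therefore yield the following.

**Corollary 5.2 (Sharp Threshold).** Under Eq. (3),

$$
\mathfrak M_c=\begin{cases}
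\tilde\Theta(\Phi)&\text{if } c\ge c^*(R),\\
\tilde\Theta(\Phi+\min\{T,WL\})&\text{if }1\le c<c^*(R)\text{ and }T\notin(L,W^2L).
\end{cases}
$$

If $c<\bar c(R)$, the second line holds without the restriction on $T$.

For $c=1$ this determines the rate at every horizon. The overhead is linear until $T\approx W\log|\Pi|$, so no algorithm shortens the period in which TPO's bound is vacuous. After that point, the cost of the policy class grows only polylogarithmically, whereas $\sqrt{WT\log|\Pi|}$ keeps growing polynomially.

When $T\le\log|\Pi|$, as for large models, the overhead is linear in $T$ for every $c<c^*(R)$. At $c=c^*(R)$, it drops to $O(W\log T/\beta)$.

## 6. Conclusion

The smallest factor that can be guaranteed for all $\beta$ without paying for the policy class is exactly $c^*(R)$. Two questions remain open. First, we do not determine the threshold at a fixed large $\beta$. Second, our bounds do not match when $\bar c(R)\le c<c^*(R)$ and $L<T<W^2L$.

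Our algorithms compete with the sources only. Unlike TPO with self-transfer, they need not converge to $\pi_{r^*}$. They also sum over the response space, so our claims are statistical rather than computational.

## References

- Aiyer, Shao (2026). How many repeated pairwise comparisons are needed for ranking under heterogeneity? arXiv:2610.10795.
- Auer, Cesa-Bianchi, Freund, Schapire (2002). The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*
- Bickel, Klaassen, Ritov, Wellner (1993). *Efficient and Adaptive Estimation for Semiparametric Models.*
- Corvelo Benz et al. (2025). Evaluation of large language models via coupled token generation. arXiv:2502.01754.
- Dai, Rigollet, Zhang (2012). Deviation optimal learning using greedy Q-aggregation. *Ann. Statist.*
- Dudík, Hofmann, Schapire, Slivkins, Zoghi (2015). Contextual dueling bandits. *COLT.*
- Foster, Rakhlin, Simchi-Levi, Xu (2021). Instance-dependent complexity of contextual bandits and reinforcement learning. *COLT.*
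- Gölz, Haghtalab, Yang (2025). Distortion of AI alignment. arXiv:2505.23749.
- Hong, Wang, Gu, Wang (2026). Online KL-regularized reinforcement learning with function approximation under misspecification. arXiv:2606.06053.
- Huang, Li, Dann, He (2025). Can RLHF be more efficient with imperfect reward models? A policy coverage perspective. *ICML*; arXiv:2502.19255.
- Ji, Zhao, Zhao, Di, Gu (2026). Near-optimal regret for KL-regularized multi-armed bandits. arXiv:2603.02155.
- McFadden (1974). Conditional logit analysis of qualitative choice behavior. *Frontiers in Econometrics.*
- Naor, Naor (1993). Small-bias probability spaces. *SIAM J. Comput.*
- Siththaranjan, Laidlaw, Hadfield-Menell (2024). Distributional preference learning. *ICLR.*
- Wang, Hong, Wang (2026). When greedy sampling explores. arXiv:2609.13564.
- Wei, Luo (2018). More adaptive algorithms for adversarial bandits. *COLT.*
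- Zhao, Ye, Xiong, Gu, Zhang (2025). Logarithmic regret for online KL-regularized reinforcement learning. *ICML.*

## Outline of the Appendix

- Appx. A: Proofs for Sec. 3.
- Appx. B: Proofs of the lower bounds in Sec. 4.
- Appx. C: Proofs of the upper bounds in Sec. 5.

## A. Proofs for Section 3

### A.1 Proof for Lemma 3.1

Let $\psi(x):=\log(\sinh x/x)$. This is the log-moment generating function of the uniform law on $[-1,1]$, so it is convex. From $\sigma(x)=\frac12+\frac12\tanh\frac x2$,

$$S(d,\theta)=\frac{e^{\psi((d-\theta)/2)}}{4\cosh(d/2)\cosh(\theta/2)}.$$

For fixed $d,d'$, convexity makes $\psi(\frac{d-\theta}2)-\psi(\frac{d'-\theta}2)$ monotone in $\theta$. Hence $S(d,\theta)/S(d',\theta)$ is largest at $\theta=\pm R$. Since $S(-d,-\theta)=S(d,\theta)$, it suffices to consider $\theta=R$. There $S(d',R)\ge\sigma'(R)$, so the ratio is at most $c^*(R)$.

In particular, $1<\bar c(R)=S(0,0)/S(R,0)\le c^*(R)$.

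For large $R$, we have $S(z,R)\le1/(R-\sqrt R)$ if $z\le\sqrt R$, and $S(z,R)\le e^{-\sqrt R}$ otherwise. Also $S(-\sqrt R,R)\sim1/R$ and $\sigma'(R)\sim e^{-R}$. This gives the asymptotics. ∎

### A.2 Proof for Lemma 3.2

**(a)** Fix $s$ and a reward $r$. The minimum over $a$ of $E_a/(\pi_{\rm ref}(a|s)e^{r(s,a)/\beta})$ is exponential with rate $e^{J_s(\pi_r;r)/\beta}$, and its minimizer has law $\pi_r(\cdot|s)$. Therefore

$$\mathbb E\max_a\{r(s,a)+Z_a\}=J_s(\pi_r;r)+\beta\gamma_0,$$

where $\gamma_0$ is Euler's constant.

Let $U(a):=r^*(s,a)+Z_a$. Taking $r=r^w$ and adding $\mathbb E[(r^*-r^w)(s,A_w)]$ gives $\mathbb E\,U(A_w)=J_s(\pi_w;r^*)+\beta\gamma_0$. Taking $r=r^*$ as well, we find that

$$\ell_w:=\max_aU(a)-U(A_w)\ge0\quad\text{has mean }\Delta(w)\text{ over }(s,Z).$$

Now $d-\theta=\ell_v-\ell_w$, so Lem. 3.1 gives

$$\frac{\sigma(d)-\sigma(\theta)}{\mu(\theta)}=\frac{S(d,\theta)}{\mu(\theta)}(\ell_v-\ell_w)\ge\ell_v-c^*(R)\,\ell_w.$$

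Taking expectations proves the inequality. Swapping $w$ and $v$ negates both $d$ and $\theta$, and $\mu$ is even. This proves antisymmetry.

**(b)** Write $P=\pi_w(\cdot|s)$, $Q=\pi_v(\cdot|s)$ and $\lambda=P/Q$. Then $A_w=\arg\min_iE_i/P(i)$ and $A_v=\arg\min_iE_i/Q(i)$.

For $a\ne a'$, substitute $E_a=xP(a)$ and $E_{a'}=x\zeta Q(a')$. The Jacobian is $xP(a)Q(a')$. The event $\{A_w=a,A_v=a'\}$ becomes

$$\lambda(a')<\zeta<\lambda(a),\qquad E_i>x\max\{P(i),\zeta Q(i)\}\ \text{ for all }i\ne a,a'.$$

For such $\zeta$, the same maximum equals $P(a)$ at $i=a$ and $\zeta Q(a')$ at $i=a'$. Let $M(\zeta):=\sum_i\max\{P(i),\zeta Q(i)\}\ge\max\{1,\zeta\}$. If $\lambda(a')\ge\lambda(a)$, then $k_s(a,a')=0$. Otherwise

$$k_s(a,a')=\int_{\lambda(a')}^{\lambda(a)}\!\int_0^\infty xe^{-xM(\zeta)}\,dx\,d\zeta\le\int_{\lambda(a')}^{\lambda(a)}\frac{d\zeta}{\max\{1,\zeta\}^2}=\phi(a)-\phi(a'),$$

where $\phi:=(P-Q)/\max\{P,Q\}\in[-1,1]$. Hence $k_s\le2$, and

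$$\mathbb E[k_s^2]\le2\sum_a(P+Q)\phi^2\le4\sum_a\frac{(P-Q)^2}{\max\{P,Q\}}\le16h_s^2(w,v).\qquad∎$$

## B. Proofs for Section 4

### B.1 Hiding a Reward in a Small Class

Fix $\varepsilon,\xi\in(0,1)$, an integer $n\ge1$ and a real $m\in[1,T]$. A *block* $\mathcal B$ consists of $q:=\lceil m^2/\xi\rceil$ prompts, each with probability $m/(qT)$ and all with the same reference distribution. A block is visited $m$ times in expectation.

**Lemma B.1.** There is a multiset $\mathcal F$ of maps $\mathcal B\to\{0,1\}$, with $\log|\mathcal F|\le C_0(\varepsilon,\xi)(n+\log m)$, that has the following property. On any set of at most $n$ prompts, the frequency in $\mathcal F$ of each pattern is within a factor $1\pm\xi$ of its probability under i.i.d. Bernoulli$(\varepsilon)$ bits.

*Proof.* Draw $|\mathcal F|$ maps independently, with i.i.d. Bernoulli$(\varepsilon)$ values. Let $\varepsilon_0:=\min\{\varepsilon,1-\varepsilon\}$. There are at most $(2q+1)^n$ pairs of a set and a pattern. By the Chernoff bound, each fails with probability at most $2\exp(-\xi^2|\mathcal F|\varepsilon_0^n/3)$. For $|\mathcal F|=\lceil6\xi^{-2}\varepsilon_0^{-n}n\log(2q+1)\rceil$, the total is below 1. ∎

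Take three reward vectors $x^\circ,x_0,x_1\in[0,R]^{\mathcal A}$. Let the *null* reward $r^\circ$ equal $x^\circ$ on $\mathcal B$. For $f\in\mathcal F$, let $r_f$ equal $x_{f(s)}$ at each $s\in\mathcal B$, and equal $r^\circ$ elsewhere. Write $\mathbb P^\circ$ for the law of the interaction under $r^\circ$. Write $\bar{\mathbb P}$ for its law under $r_f$ with $f$ uniform in $\mathcal F$.

For a pair of responses, let $\omega^\circ,\omega_0,\omega_1$ be its preference probabilities under the three vectors. The pair is *masked* if $\omega^\circ=(1-\varepsilon)\omega_0+\varepsilon\omega_1$. It is *blank* if all three are equal. Let $N$ count the non-blank comparisons made on $\mathcal B$, and set $N=\infty$ if any of them is not masked.

**Lemma B.2.** Fix a response $a^+$, and let $N^+$ count the rounds with $s^t\in\mathcal B$ and $a^t=a^+$. Suppose that for some $G,G',\kappa\ge0$:

1. On $\mathcal B$, every $\pi$ satisfies $\Delta_s(\pi;x_0)\ge G(1-\pi(a^+))-\kappa$.
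2. Some source equals $x_0$ on $\mathcal B$ and $r^\circ$ elsewhere, and $\Delta_s(\pi_{x_0};x_1)\le G'+\kappa$ on $\mathcal B$.
3. $\mathbb P^\circ(N\le n,\ N^+\le\xi m)\ge1-2\xi$.

Let $\gamma:=(1-\varepsilon)G-c\varepsilon G'$. Then, under some $r_f$,

$$\mathrm{Reg}_c\ge m\big[\gamma-(1+2c\varepsilon)\kappa-5\sqrt\xi\,(G+c\varepsilon G')\big].$$

*Proof.* Consider a transcript, including the learner's internal randomness, in which $N\le n$ and no prompt of $\mathcal B$ repeats. Its likelihood ratio between $r_f$ and $r^\circ$ is a product of at most $n$ factors. Each factor depends on a different coordinate of $f$.

By masking, this product has mean 1 under i.i.d. Bernoulli$(\varepsilon)$ bits. It is nonnegative, so its mean over $\mathcal F$ is at least $1-\xi$. A prompt of $\mathcal B$ repeats with probability at most $m^2/(2q)\le\xi/2$. Hence

$$\bar{\mathbb P}(N^+\le\xi m)\ge(1-\xi)(1-2\xi-\xi/2)\ge1-4\xi.$$

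The number of visits to $\mathcal B$ has second moment at most $m^2+m\le2m^2$. By Cauchy–Schwarz,

$$\bar{\mathbb E}N^+\le\xi m+\sqrt{8\xi}\,m\le4\sqrt\xi\,m.$$

Gaps are nonnegative, so condition 1 gives $\Delta_s(\pi;r_f)\ge G(1-f(s))-G\pi(a^+|s)-\kappa$ on all of $\mathcal B$. At each prompt, $f(s)$ has mean at most $(1+\xi)\varepsilon$ over $\mathcal F$. The average regret is therefore at least

$$m\big[G(1-(1+\xi)\varepsilon)-4\sqrt\xi\,G-\kappa\big].$$

The source in condition 2 is exact except where $f(s)=1$. So the average of $\Delta_{\min}T$ is at most $m(1+\xi)\varepsilon(G'+\kappa)$. Subtract $c$ times this quantity, and choose an $f$ attaining at least the average. ∎

**Conventions for the Constructions.** In Appx. B.2, B.3 and B.5, we choose constants in the following order.

- First fix $\varepsilon,G,G'$, depending only on $(R,c)$, with $\gamma>0$.
- Then fix $\xi$ so that $5\sqrt\xi(G+c\varepsilon G')\le\gamma/4$.
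- Finally take $C$ large. The hypothesis on $\beta$ will give $(1+2c\varepsilon)\kappa\le\gamma/4$, so Lem. B.2 gives $\mathrm{Reg}_c\ge\gamma m/2$.

Probability mass outside the blocks goes to one idle prompt, where all rewards vanish. The class $\Pi$ consists of the optimal policies for the null and for all alternatives, so $|\Pi|\le1+W|\mathcal F|$. We always have $m\le Wn/\xi$. Hence $\log|\Pi|\le\frac12C_1(n+\log W)$ for some $C_1=C_1(R,c)$. This is at most $L$ whenever $n\le L/C_1$ and $C$ is large.

### B.2 Proof for Theorem 4.1(a)

**The Rewards.** Choose $z\in[-R,R)$ with $S(z,R)>c\,\sigma'(R)$. For small $\delta>0$, set

$$\theta=R-\delta,\qquad d=\theta-\delta^2>\max\{z,0\},\qquad\varepsilon=\frac{\sigma(R)-\sigma(d)}{\sigma(R)-\sigma(z)}.$$

Let $\mathcal A=\{0,1\}$ and $\pi_{\rm ref}(1)/\pi_{\rm ref}(0)=e^{-\theta/\beta}$. Take

$$x^\circ=(0,d),\qquad x_0=(0,R),\qquad x_1=(\max\{-z,0\},\max\{z,0\}).$$

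By the choice of $\varepsilon$, every pair is masked. The score of response 1 minus that of response 0 is $-\delta^2$, $\delta$ and $z-\theta$ under these three vectors, respectively.

By Eq. (1), the inequalities in conditions 1 and 2 hold with $a^+=1$, $G=\delta$, $G'=\theta-z$ and $\kappa=\beta$. As $\delta\to0$,

$$\frac{(1-\varepsilon)G}{\varepsilon G'}\longrightarrow\frac{S(z,R)}{\sigma'(R)}>c.$$

So we can fix $\delta$ with $\gamma>0$.

**The Blocks.** Set

$$n=\lfloor\min\{L/C_1,\xi T\}\rfloor,\qquad V=\min\{W-1,\lfloor\sqrt{\xi T/n}\rfloor\},\qquad m=Vn/\xi.$$

Then $n,V\ge1$ and $Vm\le T$. Moreover, $Vn$ is at least a constant multiple of $\min\{T,\sqrt{LT},WL\}$.

Use $V$ disjoint blocks, with $r^\circ=x^\circ$ on each. Every block has its own alternatives $r_f$. For $j\le V$, source $j$ equals $x_0$ on block $j$ and $r^\circ$ elsewhere. The remaining sources equal $r^\circ$. Under the null, $\Delta_{\min}=0$, so $\mathrm{Reg}_c$ is the ordinary expected regret. Call it $\mathrm{Reg}^\circ$.

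**The Cost of Testing a Block.** Let $\nu=\delta^2/(2\beta)$. On every block, $\pi_{r^\circ}(1|s)\le e^{-2\nu}$. The Donsker–Varadhan inequality gives

$$\nu\,\pi(1|s)\le\mathrm{KL}(\pi(\cdot|s)\|\pi_{r^\circ}(\cdot|s))+\log(1+e^{-\nu}).$$

Hence $\pi(1|s)\le2\Delta_s(\pi;r^\circ)/\delta^2+e^{-\nu}/\nu$.

Let $N_j$ count the rounds on block $j$ in which either response equals 1. Given the history and the prompt, this happens with probability at most $2\pi^t(1|s)+\pi_{\rm ref}(1|s)$. Therefore

$$\sum_{j\le V}\mathbb E^\circ N_j\le\frac{4\,\mathrm{Reg}^\circ}{\delta^2}+Vm\Big(\frac{2e^{-\nu}}\nu+e^{-\theta/\beta}\Big).$$

By Eq. (3), the bracket is at most $\xi^2/(2W)$ for large $C$. The last term is then at most $\xi Vn/2$.

If $\mathrm{Reg}^\circ\ge\delta^2\xi Vn/8$, the null instance proves the claim. Otherwise some block $j$ has $\mathbb E^\circ N_j\le\xi n$, so $\mathbb P^\circ(N_j>n)\le\xi$. On this block, $N,N^+\le N_j$ and $n\le\xi m$. Thus condition 3 holds, and Lem. B.2 gives $\mathrm{Reg}_c\ge\gamma m/2\ge\gamma Vn/2$. ∎

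**Remark B.3.** An exponential factor is necessary even when $\beta$ does not shrink with $R$. For $R\ge5$ and $c\le e^R/(20R)$, take $z=0$ and $\delta=1/2$. Then $\varepsilon\le2.5e^{-R}$, $c\varepsilon G'\le1/8$ and $\gamma\ge1/4$. So $\xi$ and the required bound on $\beta\log W$ can be taken to be absolute constants.

### B.3 Proof for Theorem 4.1(b)

Let $\mathcal A=[W]$ with a uniform reference, and use one block with $x^\circ=0$. For each $j\in[W]$, include the alternatives built from

$$x_0=R\,e_j,\qquad x_1=\delta(\mathbf 1-e_j),\qquad\text{where }(1-\varepsilon)\sigma(R)+\varepsilon\sigma(-\delta)=\tfrac12.$$

Source $j$ equals $Re_j$ on the block. All pairs are masked, and pairs not involving $j$ are blank.

By Eq. (1), conditions 1 and 2 hold with $a^+=j$, $G=R$, $G'=\delta$ and $\kappa=\beta\log W$. As $\delta\to0$,

$$\frac{(1-\varepsilon)G}{\varepsilon G'}=\frac{R\,(\sigma(\delta)-\frac12)}{\delta\,(\sigma(R)-\frac12)}\longrightarrow\bar c(R)>c.$$

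So we can fix $\delta$ with $\gamma>0$.

If $W<2/\xi^2$, the claim follows from part (a), because $\bar c(R)\le c^*(R)$. Otherwise take $n=\lfloor L/C_1\rfloor$ and $m=\min\{T,\xi Wn/2\}$.

Let $N_j$ count the rounds on the block that involve response $j$. Some $j$ has $\mathbb E^\circ N_j\le2m/W$. By Markov's inequality, the events $\{N_j>n\}$ and $\{N_j>\xi m\}$ each have probability at most $\xi$. Condition 3 follows, and $\mathrm{Reg}_c\ge\gamma m/2$. ∎

### B.4 Proof for Theorem 4.1(c)

We follow Auer et al. (2002). Use one prompt, $\mathcal A=[W]$ and a uniform reference. Let $r^j=\delta e_j$, where

$$\delta=\max\big\{8\beta\log W,\ \min\{R,\sqrt{W/T}\}\big\}\le R.$$

Let $\Pi=\{\pi_j\}_{j\le W}$, and let $r^*=r^j$ for a uniform $j$. Then $\Delta_{\min}=0$.

Compare each $r^j$ with the zero reward. A comparison involving $j$ contributes at most $\log\cosh(\delta/2)\le\delta^2/8$ to the KL divergence between the two laws. Before round $t$, this divergence is therefore at most $(t-1)\delta^2/(4W)$ on average over $j$.

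If $t-1\le W/(4\delta^2)$, Pinsker's inequality bounds the average of $\mathbb E_j\pi^t(j)$ by $1/W+1/4\le3/4$. By Eq. (1), the round costs at least $\delta/4-\beta\log W\ge\delta/8$. The total regret is at least $\frac18\min\{\delta T,W/(4\delta)\}\ge\Phi/(C\log W)$. ∎

### B.5 Proof for Theorem 4.2

Use one block, $\mathcal A=\{0,1,2\}$ and $\varepsilon=1/2$. Take

$$x_0=(\tfrac R2,\tfrac{3R}4,0),\qquad x_1=(\tfrac{3R}4,R,0),\qquad x^\circ=(z_0,z_1,0),$$

where $\sigma(z_i)=\frac12[\sigma(x_0(i))+\sigma(x_1(i))]$. Every pair involving response 2 is masked.

The map $p\mapsto\sigma(\sigma^{-1}(p)+R/4)$ is strictly concave. By Jensen's inequality, $z_1<z_0+R/4$. Since also $z_1>z_0$, we can write $z_1-z_0=R/4-2\delta$ with $0<\delta<R/8$.

Let $\pi_{\rm ref}\propto(e^{-R/(4\beta)},e^{-(R/2-\delta)/\beta},1)$. Up to a common shift, the scores under $x_0$, $x_1$ and $x^\circ$ are

$$(\tfrac R4,\tfrac R4+\delta,0),\qquad(\tfrac R2,\tfrac R2+\delta,0),\qquad(z_0-\tfrac R4,\ z_0-\tfrac R4-\delta,\ 0).$$

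The two sources equal $x^\circ$ and $x_0$ on the block. Note that $\pi_{x_0}(1)\ge1-2e^{-\delta/\beta}$. By Eq. (1), conditions 1 and 2 hold with $a^+=1$, $G=\delta$, $G'=0$ and $\kappa=\beta\log3+2Re^{-\delta/\beta}$. Thus $\gamma=\delta/2$ for every $c$.

Take $n=\lfloor L/C_1\rfloor$ and $m=\min\{T,\xi n/2\}$. The block is visited more than $n$ times with probability at most $\xi/2$. Some comparator on the block differs from response 2 with probability at most $2me^{-R/(4\beta)}$. This is at most $\xi/2$ by the hypothesis on $\beta$. Hence $\mathbb P^\circ(N>n)\le\xi$.

Under the null, $\Delta_{\min}=0$, and Eq. (1) gives $\mathrm{Reg}_c\ge\delta\,\mathbb E^\circ N^+-m\beta\log3$. If $\mathbb E^\circ N^+\ge\xi^2m$, this is at least $\delta\xi^2m/2$ for large $C$. Otherwise Markov's inequality gives condition 3, and some alternative has $\mathrm{Reg}_c\ge\gamma m/2$. ∎

## C. Proofs for Section 5

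### C.1 The Aggregation Lemma

Let $\mathbb E_t$ condition on the history before round $t$. Define $H_t(w,v):=\mathbb E_t[X_t\mid w_t=w,v_t=v]$, and extend it bilinearly.

Let $I_t:=J(\pi^t)-\sum_wp_t(w)J(\pi_w)$ be the gain from mixing. The regret of round $t$ is $\langle p_t,\Delta\rangle-I_t$.

For a best source $w^*$, let $\bar p:=(1-\frac1T)e_{w^*}+\frac1Tp_1$. Then $T\langle\bar p,\Delta\rangle\le T\Delta_{\min}+2R$.

**Lemma C.1.** Suppose that $H_t$ is antisymmetric, $|X_t|\le B$, and $\mathbb E_t[X_t^2\mid w_t,v_t]\le B^2h^2(w_t,v_t)$. Suppose also that $b_t\in[0,B]^W$ is determined by the history. Then

$$\mathbb E\sum_t\big[H_t(\bar p,p_t)+\langle\bar p,b_t\rangle-I_t\big]\le2\,\mathbb E\sum_t\langle p_t,b_t\rangle+O(\Psi).$$

*Proof.* The optimality condition for $p_{t+1}$ gives

$$\eta\langle\bar p-p_{t+1},g_t\rangle=D(\bar p,p_t)-D(\bar p,p_{t+1})-D(p_{t+1},p_t).$$

Put $x_w=p_{t+1}(w)/p_t(w)-1$ and $z_w=\eta p_t(w)g_t(w)$. Then $|z_w|\le2\eta B\le1/2$. Maximizing over each $x_w>-1$,

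$$\eta\langle p_{t+1}-p_t,g_t\rangle-D(p_{t+1},p_t)=\sum_w[z_wx_w-x_w+\log(1+x_w)]\le\sum_w[-z_w-\log(1-z_w)]\le\sum_wz_w^2.$$

We have $\sum_wz_w^2\le2\eta^2(X_t^2+B\langle p_t,b_t\rangle)$ and $D(\bar p,p_1)\le W\log T$. By antisymmetry, $H_t(p_t,p_t)=0$. Hence $\mathbb E_t\langle\bar p-p_t,g_t\rangle=H_t(\bar p,p_t)+\langle\bar p-p_t,b_t\rangle$.

Let $\bar h_t:=\sum_{w,v}p_t(w)p_t(v)h^2(w,v)\le2$. Summing over $t$ gives

$$\mathbb E\sum_t[H_t(\bar p,p_t)+\langle\bar p,b_t\rangle]\le\frac{W\log T}\eta+\mathbb E\sum_t\big[2\eta B^2\bar h_t+2\langle p_t,b_t\rangle\big].\tag{4}$$

The gain from mixing pays for the variance term. KL divergence dominates squared Hellinger distance. Also, i.i.d. random vectors satisfy $\mathbb E\|Y-Y'\|^2\le2\mathbb E\|Y-y\|^2$ for any fixed $y$. Applying this to $Y=\sqrt{\pi_w(\cdot|s)}$ with $w\sim p_t$,

$$I_t=\beta\sum_wp_t(w)\,\mathbb E_s\mathrm{KL}(\pi_w(\cdot|s)\|\pi^t(\cdot|s))\ge\frac\beta2\bar h_t.$$

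If $\eta\le\beta/(4B^2)$, then $2\eta B^2\bar h_t\le I_t$. Otherwise $\beta/(4B^2)<\eta\le B^{-1}\sqrt{W\log T/T}$. In that case the variance terms sum to at most $4B\sqrt{WT\log T}\le16B^2W\log T/\beta$, which is $O(\Psi)$. In both cases $W\log T/\eta=O(\Psi)$, and Eq. (4) gives the claim. ∎

### C.2 Proof for Theorem 5.1(a)

The weight $k_s$ converts the independent law of $(a,\tilde a)$ into the coupled law of $(A_w,A_v)$ off the diagonal. On the diagonal, $d=\theta=0$, so there is no contribution to $H$. Hence $H_t=H$.

Since $\mu\ge1/\Lambda$ and $B\ge4\Lambda$, Lem. 3.2 verifies the hypotheses of Lem. C.1. It also gives $H(\bar p,p_t)\ge\langle p_t,\Delta\rangle-c^*(R)\langle\bar p,\Delta\rangle$. Therefore

$$\mathbb E\sum_t[\langle p_t,\Delta\rangle-I_t]\le c^*(R)(T\Delta_{\min}+2R)+O(\Psi).$$

Finally, $c^*(R)\le\Lambda/4$, so $2Rc^*(R)\le B=O(\Psi)$. ∎

### C.3 Proof for Theorem 5.1(b)

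**Moments.** Let $\chi:=2(P-Q)/(P+Q)$. Then $|\chi|\le2$, and $\mathbb E\chi(a)^2\le4h_s^2$ for $a\sim(P+Q)/2$. Applying Eq. (2) in both directions,

$$|J_s(P;\hat r_t)-J_s(Q;\hat r_t)|\le R\|P-Q\|_1\le2R\min\{1,h_s\}.$$

Since $R\le\Lambda$, we get $|X_t|\le4\Lambda$ and $\mathbb E_t[X_t^2\mid w_t,v_t]\le16\Lambda^2h^2(w_t,v_t)$. Swapping $P$ and $Q$ negates $X_t$ and leaves the law of the data unchanged. So Lem. C.1 applies.

**Bias.** Write $d=r^*(s,a)-r^*(s,\tilde a)$ and $\mathrm{err}_t(w):=\mathbb E_{s\sim\rho,a\sim\pi_w,\tilde a\sim\pi_{\rm ref}}(d-\hat d)^2\le4R^2$. By Taylor's theorem,

$$\Big|\frac{\sigma(d)-\sigma(\hat d)}{\sigma'(\hat d)}-(d-\hat d)\Big|\le\Lambda(d-\hat d)^2.$$

Given $s$, the weight $\chi(a)$ has mean zero and is independent of $\tilde a$. Hence $\mathbb E[\chi(a)(d-\hat d)\mid s]=\langle P-Q,r^*-\hat r_t\rangle$. This exactly cancels the error of the plug-in difference in $X_t$. Using $|P-Q|\le P+Q$ for the remainder,

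$$|H_t(w,v)-(\Delta(v)-\Delta(w))|\le\Lambda(\mathrm{err}_t(w)+\mathrm{err}_t(v))\le2B.\tag{5}$$

**Estimation Error.** For $r\in\mathcal R^\Pi$, let $\mathcal H_\tau(r)$ be the squared Hellinger distance between the label laws of $r$ and $r^*$, averaged over $\rho\times\pi^\tau\times\pi_{\rm ref}$. The process

$$\prod_{\tau<t}\sqrt{\frac{\mathbb P_r(y^\tau\mid s^\tau,a^\tau,\tilde a^\tau)}{\mathbb P_{r^*}(y^\tau\mid s^\tau,a^\tau,\tilde a^\tau)}}\;e^{\mathcal H_\tau(r)/2}$$

is a nonnegative supermartingale, because each square root has conditional mean $1-\mathcal H_\tau(r)/2$. By Ville's inequality and a union bound, with probability at least $1-1/T$ it stays below $|\Pi|T$ for all $t$ and $r$.

The likelihood of $\hat r_t$ is at least that of $r^*$. So on this event, $\sum_{\tau<t}\mathcal H_\tau(\hat r_t)\le2\log(|\Pi|T)$. The squared Hellinger distance between the two label laws is at least $(\sigma(d)-\sigma(\hat d))^2\ge(d-\hat d)^2/\Lambda^2$. Consequently,

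$$\sum_wn_t(w)\,\mathrm{err}_t(w)\le K.$$

It follows that $\mathrm{err}_t(w)(K+n_t(w))\le(4R^2+1)K$, and so $\Lambda\,\mathrm{err}_t(w)\le b_t(w)$.

**Combining the Bounds.** On the same event, Eq. (5) gives

$$H_t(\bar p,p_t)+\langle\bar p,b_t\rangle\ge\langle p_t-\bar p,\Delta\rangle-\langle p_t,b_t\rangle.$$

Off the event, this inequality fails by at most $2B$ per round, which contributes at most $2B$ in total expectation. Lem. C.1 now yields

$$\mathrm{Reg}_1\le3\,\mathbb E\sum_t\langle p_t,b_t\rangle+O(\Psi).$$

Finally, $K\ge1$, and $x\le2\log(1+x)$ on $[0,1]$. The bonuses therefore telescope:

$$\sum_t\langle p_t,b_t\rangle=BK\sum_w\sum_t\frac{p_t(w)}{K+n_t(w)}\le2BKW\log(1+T).\qquad∎$$
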